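# Second Order Transmission Conditions Can Make Double Sweep Schwarz Methods Scalable: a Positive Definite Model Problem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many solvers for wave propagation and diffusion problems cut the domain into strips and pass through them once in each direction. Examples are AILU [4], the sweeping preconditioner [2] and the method of Stolk [10], which were identified in [5] as Double Sweep Optimized Schwarz Methods (DOSMs). Gander and Zhang [6] studied how accurate the transmission conditions must be when a fixed rectangle is cut into $N$ strips, for the screened Laplace equation with tangential frequencies up to $O(N)$; see also [7]. With the same condition on all interfaces and at both ends, and without overlap, they observed the convergence factors $1-O(N^{-2/3})$ for optimized Robin conditions and $1-O(N^{-2/5})$ for second order conditions. To remove the dependence on $N$ they needed Perfectly Matched Layers (PMLs) with a number of mesh points proportional to $N$. Similarly, the optimized parallel methods in [1] are scalable for strips of fixed width, but not for shrinking strips. Apart from a coarse space, the usual remedies are rational approximations of the square root, whose degree grows like the logarithm of the frequency range [8], and parameters that change from one iteration to the next [3, 11]. We borrow from these the idea of treating frequency bands separately, but we assign different bands to different *interfaces*. Our model problem is

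$$
\begin{aligned}
&\eta u-u_{xx}-u_{yy}=f\quad\text{in }(0,1)\times(0,\pi),\qquad \eta\ge0,\\
&u=0\ \text{ at } y\in\{0,\pi\},\qquad u_x=0\ \text{ at }x=0,\qquad u=0\ \text{ at }x=1,
\end{aligned}\tag{1}
$$

with $N$ equal nonoverlapping strips, exact subdomain solves, and the Fourier modes $k\le\kappa N$ for a fixed $\kappa\ge1$ (in [6], $\kappa=10$). We prove three results in this setting.

- There are second order transmission conditions, varying with the subdomain in a dyadic pattern, for which the convergence factor of DOSM is bounded away from one **independently of $N$** (Theorem 1). No PML, coarse space or Krylov acceleration is used. To our knowledge, no conditions of bounded order were known to achieve this.
- Positive Robin parameters, however they vary with the subdomain, cannot give the uniform modewise $L^2$ error bound that these conditions satisfy. The constant in that bound must grow at least like a power of $N$ (Theorem 2).
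- Our pattern contains $O(\log N)$ different conditions. Among nonnegative rational conditions of bounded degree, this many are necessary for the same bound (Theorem 3).

The results are asymptotic. We do not optimize the constants, and we do not treat other outer boundary conditions.

## 2 Generating Function of DOSM

We expand in $\sin ky$, stretch $x$ by $N$ and divide $f$ by $N^2$. With $s:=\sqrt{k^2+\eta}$ and $\sigma:=s/N\le\sigma_{\max}:=\sqrt{\kappa^2+\eta}$, each mode satisfies

$$
\sigma^2u-u''=f\ \text{ in }(0,N),\qquad u'(0)=u(N)=0. \tag{2}
$$

On $\Omega_j:=(j-1,j)$ we use the trace operators

$$
\mathcal B_j^l=-\partial_x+l_j\ \text{ at }x=j-1,\qquad \mathcal B_j^r=q_j\partial_x+1\ \text{ at }x=j,
$$

where $l_j,q_j\in[0,\infty)$ may depend on $\sigma$, and $l_1=q_N=0$. Given $g^m=(g^m_j)_{j=1}^{N-1}$ and $g_N^m=0$, DOSM solves the differential equation on each $\Omega_j$ twice, with

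$$
\begin{aligned}
&\mathcal B_j^lu_j^{m+1/2}=\mathcal B_j^lu_{j-1}^{m+1/2}, &&\mathcal B_j^ru_j^{m+1/2}=g_j^m, && j=1,..,N,\\
&\mathcal B_j^lu_j^{m+1}=\mathcal B_j^lu_{j}^{m+1/2}, &&\mathcal B_j^ru_j^{m+1}=g_j^{m+1}:=\mathcal B_j^ru_{j+1}^{m+1}, && j=N,..,1,
\end{aligned}
$$

where functions with index $0$ or $N+1$ vanish. For $f=0$ we have $g^{m+1}=Tg^m$, with $T$ the iteration matrix of [6]. We write $\rho(T)$ for its spectral radius.

Since $T$ need not be normal, we also estimate the error itself. Let $u^m$ equal $u_j^m$ on $\Omega_j$, starting from $g^0=0$ and $u^0=0$, and let $\|\cdot\|$ be the $L^2(0,N)$ norm. The solution satisfies $\|u\|\le\sigma^{-2}\|f\|$. We call $K\ge1$ a *sweep constant* if

$$
\sum_{m\ge0}\mathrm e^{m/K}\|u^m-u\|\le K\sigma^{-2}\|f\|\qquad\text{for all } f \text{ and all } k\le\kappa N. \tag{3}
$$

Then $K\log(K/\mathrm{tol})$ double sweeps bring the error below $\mathrm{tol}\cdot\sigma^{-2}\|f\|$ in every mode. Any number larger than a sweep constant is again one.

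We now derive one boundary value problem that contains all the iterates. Let $\phi_j$ solve the homogeneous equation in $\Omega_j$ with $\mathcal B_j^l\phi_j=0$ and $\phi_j(j)=1$. Then $\phi_j'(j)=\hat l_j$, where

$$
\hat l:=\frac{l+\sigma^2t}{1+lt},\qquad t:=\frac{\tanh\sigma}{\sigma}.
$$

The map $l\mapsto\hat l$ has slope in $(0,1)$ for $l\ge0$. We have

$$
u_j^{m+1/2}-u_j^{m+1}=(g_j^m-g_j^{m+1})\,\phi_j/(1+q_j\hat l_j).
$$

Hence the jump of $\mathcal B^l_{j+1}u^{m+1}$ at $x=j$ is $(g_j^m-g_j^{m+1})(l_{j+1}-\hat l_j)/(1+q_j\hat l_j)$, while $\mathcal B_j^ru^{m+1}$ does not jump. With $[z]_j:=z(j^+)-z(j^-)$, this means

$$
\binom{[u^{m+1}]_j}{[(u^{m+1})']_j}=v_j\,(g_j^{m+1}-g_j^m)\binom{-q_j}{1},\qquad
v_j:=\frac{l_{j+1}-\hat l_j}{(1+q_j\hat l_j)(1+q_jl_{j+1})}=\int_{\hat l_j}^{l_{j+1}}\frac{\mathrm dr}{(1+q_jr)^2}. \tag{4}
$$

For $w\in\mathbb C$ we put $\nu:=1-w$, and for small $|w|$ we define

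$$
U(w):=\sum_{m\ge0}w^m(u^{m+1}-u^m)=\nu\sum_{m\ge0}w^mu^{m+1}.
$$

By (4), this function satisfies

$$
\begin{aligned}
&\sigma^2U-U''=f\ \text{ in each }\Omega_j,\qquad U'(0)=U(N)=0,\\
&\binom{U}{U'}(j^+)=\big(I+\nu v_jZ(q_j)\big)\binom{U}{U'}(j^-),\qquad Z(q):=\binom{-q}{1}\begin{pmatrix}1&q\end{pmatrix}.
\end{aligned}\tag{5}
$$

**Lemma 1** *Let $R>1$. If every solution of* (5) *with $|w|\le R$ satisfies $\|U\|\le C_0\sigma^{-2}\|f\|$, then $\rho(T)\le1/R$ and $\|u^m-u\|\le\frac{C_0R}{R-1}R^{-m}\sigma^{-2}\|f\|$.*

*Proof* Suppose that $Tg^0=g^0/w$ with $g^0\neq0$, and take $f=0$. Then $g^1-g^0=\nu g^1$, so by (4) $u^1$ is a nonzero solution of (5). Hence $|w|>R$.

Problem (5) reduces to a square linear system that is affine in $w$. It therefore has a unique solution, holomorphic for $|w|\le R$, and $U(1)=u$. Cauchy's estimate gives $\|u^{m+1}-u^m\|\le C_0R^{-m}\sigma^{-2}\|f\|$, and we sum the tail of the series. □

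## 3 Dyadic Transmission Conditions

For $0<\epsilon\le10^{-3}$ and $n=0,1,\ldots$ we define

$$
p:=\frac{\sigma^2}{4\epsilon},\qquad \tau_n:=4^{-n}\epsilon,\qquad\lambda_n:=800\cdot8^{-n}\epsilon^2 .
$$

For $1\le i\le\lfloor N/2\rfloor-1$, the interfaces $2i$ and $2i+1$ form a *pair of level $n$*, where $2^n$ is the largest power of two dividing $i$. For this pair we choose

$$
l_{2i+1}=p+\lambda_n,\qquad \frac1{q_{2i}}=\frac{\tau_n+2\sigma^2/\tau_n}{1+\tau_n},\qquad\frac1{q_{2i+1}}=\tau_n+\frac{\sigma^2}{\tau_n}. \tag{6}
$$

All other $l_j$ with $j\ge2$ equal $p$, and all other $q_j$ vanish.

Since $\sigma^2$ is the symbol of $N^{-2}(\eta-\partial_{yy})$, the conditions have the second order form $\partial_n+\tilde p_0-\tilde p_2\partial_{yy}$ with constants $\tilde p_0,\tilde p_2\ge0$. The only exceptions are the Dirichlet conditions $\mathcal B^r_1$ and, for odd $N$, $\mathcal B^r_{N-1}$.

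**Theorem 1** *There is an absolute constant $\epsilon_0>0$ with the following property. For each $\epsilon\in(0,\epsilon_0]$ there is $K=K(\epsilon,\kappa,\eta)$ such that, for all $N\ge2$, DOSM for* (1) *with the conditions* (6) *has the sweep constant $K$ and*

$$
\max_{k\le\kappa N}\rho(T)\le\mathrm e^{-1/K}.
$$

The idea is as follows. At $\sigma=0$ we have $q_{2i}=q_{2i+1}+1$, which makes the two jumps of a pair cancel in (5). The pairs of level $n$ then act mainly on the modes $\sigma\approx\tau_n$. Each low mode crosses many pairs of the level suited to it, and only their average effect matters. We treat $\sigma\ge20\epsilon$ in Section 4, and $\sigma\le20\epsilon$ in Sections 5 and 6, using the classical method of averaging.

## 4 High Frequencies

**Lemma 2** *For $20\epsilon\le\sigma\le\sigma_{\max}$, the hypothesis of Lemma 1 holds with $R$ and $C_0$ depending only on $\epsilon$ and $\sigma_{\max}$.*

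*Proof* Here $p\ge\max(5\sigma,100\epsilon)$. Since $1/t\le1+\sigma$,

$$
tp^2\ \ge\ \delta:=p-\hat p=\frac{p^2-\sigma^2}{p+1/t}\ \ge\ \frac{p^2}{2(1+p)}\ \ge\ 2500\epsilon^2>2\lambda_0 .
$$

For $j\ge2$ we have $|l_{j+1}-\hat l_j-\delta|\le\lambda_0$ and $q_j\le\epsilon/\sigma^2=1/(4p)$. Also $q_1=0$ and $\delta\le v_1\le p$. Thus, for all $j$,

$$
0<v_j\le p+\lambda_0,\qquad q_j^2v_j\le\tfrac3{32}t. \tag{7}
$$

For $h\in\mathbb R^{N-1}$, let $z=z_h$ solve the homogeneous equation in each $\Omega_j$, with the outer conditions of (2) and the jumps $[z]_j=q_jh_j$, $[z']_j=-h_j$. Define $(Gh)_j:=\mathcal B_j^rz=\{z\}_j+q_j\{z'\}_j$, where braces denote the mean of the two traces. Green's formula shows that $G$ is symmetric and that

$$
E:=\sum_j\int_{\Omega_j}(z'^2+\sigma^2z^2)=\sum_jh_j\big(\{z\}_j-q_j\{z'\}_j\big). \tag{8}
$$

Split $z$ into its even and odd parts about the midpoint of $\Omega_j$. This shows that the two end values of $z'^2$ add up to at most $\sigma\coth(\sigma/2)\le2/t$ times the energy in $\Omega_j$. Hence $\sum_j\{z'\}_j^2\le E/t$, and

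$$
h^TGh=E+2\sum_jq_jh_j\{z'\}_j\ge-\frac1t\sum_jq_j^2h_j^2 .
$$

From (8) and the trace inequality we also get $E\le C|h|E^{1/2}$, so that $\|z_h\|+|Gh|\le C|h|$ with $C=C(\epsilon,\sigma_{\max})$. Let $V:=\operatorname{diag}(v_j)$. By (7), the symmetric matrix $\tilde G:=V^{1/2}GV^{1/2}$ has its spectrum in $[-\frac3{32},C_1]$ for some $C_1(\epsilon,\sigma_{\max})\ge1$.

For $|w|\le1$ we have $0\le\operatorname{Re}\nu\le2$, so the eigenvalues of the normal matrix $I+\nu\tilde G$ have real part at least $\frac12$. Therefore $\|(I+\nu\tilde G)^{-1}\|\le4$ for $|w|\le1+1/(4C_1)$.

Finally, a solution of (5) has the form $U=u+z_h$, where

$$
h=-\nu V^{1/2}a,\qquad (I+\nu\tilde G)a=V^{1/2}(\mathcal B_j^ru)_j .
$$

Since $|(\mathcal B_j^ru)_j|\le C\|u\|_{H^2}\le C\|f\|$, the claim follows. □

## 5 Averaged Equation for Low Frequencies

In this section and the next, $\sigma\le20\epsilon$ and $|w|\le2$. All constants, including those in $O(\cdot)$, are absolute; in particular they do not depend on $\epsilon$. We put

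$$
P:=p/\sigma\in(0,5],\qquad S:=1-P^2,\qquad \xi:=\sigma x\in(0,s),\qquad W:=(\sigma U,U')^T .
$$

Inside the subdomains, $\mathrm dW/\mathrm d\xi=A_0W-(0,f/\sigma)^T$ with $A_0:=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. At interface $j$, the vector $W$ is multiplied by $I+\nu X_j$, where

$$
X_j=\int_{\hat l_j/\sigma}^{l_{j+1}/\sigma}Y(\sigma q_j,r)\,\mathrm dr,\qquad Y(Q,r):=\frac{Z(Q)}{(1+Qr)^2}.
$$

These jumps can be large, so we combine them in pairs. With $\Phi:=\mathrm e^{\sigma A_0}$, we define $J_n$ for a pair of level $n$ by

$$
(I+\nu X_{2i+1})\,\Phi\,(I+\nu X_{2i})=\Phi\,(I+J_n),
$$

and we attach $J_n$ to the point $\xi=2i\sigma$. The points of level $n$ have spacing $h_n:=2^{n+2}\sigma$. Suppressing the index $n$ where possible, we write

$$
y:=\frac\sigma{\tau_n}=4^{n+1}P,\quad \mu:=\frac{\lambda_n}\sigma,\quad\omega:=\min(1,y^3),\quad Q_+:=\frac y{1+y^2},\quad Q_-:=\frac y{1+2y^2}.
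$$

Then $0\le Q_+-Q_-\le\omega$, and the choice of $\lambda_n$ gives

$$
\frac{\mu}{h_n}=\frac{200}{y^2},\qquad\mu\omega\le\mu y=800\cdot2^{-n}\epsilon,\qquad\mu^2\omega\le\mu^2y^3=800^2\epsilon\sigma. \tag{9}
$$

In particular, $\sum_n\mu\omega=O(\epsilon)$ and $\sum_n\mu\omega/h_n=O(1)$. We also have $\sum_n\sigma/h_n=\frac12$. With $Y_\pm:=Y(Q_\pm,P)$, we can thus define

$$
B_n:=\mu(Y_--Y_+)-\sigma S(Y_-+Y_+),\qquad \bar B:=\sum_{n\ge0}B_n/h_n=O(1).
$$

**Lemma 3** *Let $\mathcal I\subset(\sigma,s]$ be an interval of length $|\mathcal I|\le1$ that contains $N_n$ points of level $n$. Then*

$$
\sum_nN_n|J_n|=O(1),\qquad\sum_nN_nJ_n=\nu|\mathcal I|\bar B+O(\epsilon).
$$

*Proof* We first show that

$$
J_n=\nu B_n+O\big(\epsilon(\mu\omega+\sigma)\big). \tag{10}
$$

Let $\varphi(r):=(r+\tanh\sigma)/(1+r\tanh\sigma)$, so that $\hat l/\sigma=\varphi(l/\sigma)$. Multiplying out gives $\Phi^{-1}Z(Q)\Phi=(\cosh\sigma+Q\sinh\sigma)^2Z(\varphi(Q))$, and hence

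$$
\Phi^{-1}Y(Q,\varphi(r))\Phi\;\varphi'(r)=Y(\varphi(Q),r).
$$

Put $Q^\circ:=\sigma q_{2i}$ and $Q^*:=\varphi(Q_+)$. Since $\sigma q_{2i+1}=Q_+$, we get $J_n=\nu(X^*+X_{2i})+\nu^2X^*X_{2i}$, where

$$
X_{2i}=\int_{\varphi(P)}^{P+\mu}Y(Q^\circ,r)\,\mathrm dr,\qquad X^*:=\Phi^{-1}X_{2i+1}\Phi=\int_{P+\mu}^{\varphi^{-1}(P)}Y(Q^*,r)\,\mathrm dr .
$$

We have $Q^\circ=Q_-+\sigma a^\circ$ and $Q^*=Q_++\sigma a^*$ with

$$
a^\circ=\frac1{1+2y^2},\qquad a^*=\frac{t(1-Q_+^2)}{1+Q_+\tanh\sigma}.
$$

Both numbers lie in $[0,1]$, and both are at least $1-3y^2$ because $\sigma\le y$. Using $\sigma\le\epsilon\min(20,y)$, we obtain $\sigma|a^*-a^\circ|=O(\epsilon\omega)$ and $|Q^*-Q^\circ|=O(\omega)$.

The product $Z(Q^*)Z(Q^\circ)$ contains the factor $Q^*-Q^\circ$. By (9), therefore, $X^*X_{2i}=O((\mu+\sigma)^2\omega)=O(\epsilon\sigma)$.

For the linear term we write

$$
X^*+X_{2i}=\int_P^{P+\mu}\!\big(Y(Q^\circ,r)-Y(Q^*,r)\big)\mathrm dr+\int_{\varphi(P)}^P\!Y(Q^\circ,r)\,\mathrm dr+\int_P^{\varphi^{-1}(P)}\!Y(Q^*,r)\,\mathrm dr .
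$$

For $0\le Q\le1$, the derivatives $\partial_rY$ and $\partial_Q\partial_rY$ are bounded on $r\ge-\frac12$, and $\partial_QY$, $\partial_Q^2Y$ are bounded at $r=P$. Replacing $r$ by $P$ in the first integrand thus causes an error $O(\mu^2\omega)=O(\epsilon\sigma)$. Replacing then $Q^\circ,Q^*$ by $Q_-,Q_+$ causes an error $\mu\,O(\sigma\omega+\sigma|a^*-a^\circ|)=O(\epsilon\mu\omega)$. Since $\varphi^{\pm1}(P)=P\pm\sigma S+O(\sigma^2)$, the other two integrals add up to $-\sigma S(Y_-+Y_+)+O(\sigma^2)$. This proves (10).

The only multiple of $2\sigma$ in $(\sigma,s]$ that carries no pair is the last one. Hence

$$
\big|N_n-|\mathcal I|/h_n\big|\le2,\qquad\Big|\sum_n\big(N_n-|\mathcal I|/h_n\big)\Big|\le2 .
$$

It follows that $\sum_nN_n(\mu\omega+\sigma)=O(1)$. As $B_n=O(\mu\omega+\sigma)$, this gives the first claim, and the errors in (10) add up to $O(\epsilon)$.

Finally, $B_n=-2\sigma SZ(0)+O(\mu\omega+\sigma\min(y,1/y))$. The first term does not depend on $n$, and the remainders have sum $O(\epsilon)$. The two counting bounds therefore give $\sum_n(N_n-|\mathcal I|/h_n)B_n=O(\epsilon)$. □

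The averaged equation is $\mathrm dW/\mathrm d\xi=\bar AW$ with $\bar A:=A_0+\nu\bar B$. In the coordinates $(W_1,W_2-PW_1)$, the matrices $Y_\pm$ become $Z(\tilde Q_\pm)$, where

$$
\tilde Q_+=\frac1{1/y+y+P},\qquad\tilde Q_-=\frac1{1/y+2y+P},
$$

and $\bar A$ becomes

$$
\begin{pmatrix}P+\nu\beta&1+\nu\theta\\(1-\nu)S&-P-\nu\beta\end{pmatrix},\qquad\beta:=\beta_1+S\beta_2,\quad\theta:=\theta_1+S\theta_2, \tag{11}
$$

with the nonnegative, bounded sums

$$
\begin{aligned}
\beta_1&=\sum_n\frac{200}{y^2}(\tilde Q_+-\tilde Q_-), &\beta_2&=\sum_n2^{-n-2}(\tilde Q_++\tilde Q_-),\\
\theta_1&=\sum_n\frac{200}{y^2}(\tilde Q_+^2-\tilde Q_-^2), &\theta_2&=\sum_n2^{-n-2}(\tilde Q_+^2+\tilde Q_-^2).
\end{aligned}
$$

## 6 Roots of the Quadratic Equation for $\nu$

An energy identity will turn the averaged eigenvalue problem into a real quadratic equation for $\nu$. The following inequalities keep its roots outside the disc $|1-\nu|\le1$.

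**Lemma 4** *We have*

$$
\theta\ge-\tfrac1{25},\quad|\theta|P\le P+\beta,\quad P^2+2P\beta+\theta S\ge\tfrac16,\quad(P+2\beta)^2-(1+2\theta)S\ge\tfrac16. \tag{12}
$$

*Proof* We have $\tilde Q_\pm\le\frac12$, and $P\tilde Q_\pm\le\frac15$ because $y\ge4P$. Hence

$$
\theta_1\le\beta_1,\quad\theta_2\le\beta_2,\quad P\theta_1\le\tfrac25\beta_1,\quad P\beta_2\le\tfrac15,\quad P^2\theta_2\le\tfrac1{25}.
$$

Suppose first that $P\le1$. Then $0\le S\le1$, and one level has $1<y\le4$. Its term in $\beta_1$ is at least

$$
\frac{200y}{(1+\frac54y^2)(1+\frac94y^2)}\ge\frac{800}{777}>1,
$$

and on this level $\tilde Q_+\ge\frac4{21}$. Thus $\beta\ge1$ and $\frac16\le\theta\le\beta$. The third expression in (12) is at least $P^2+S/6$, and the fourth is at least $4\beta^2-2\beta-1\ge1$. So (12) holds.

Suppose now that $P\ge1$. Then $-P^2\le S\le0$, which gives

$$
\beta\ge\beta_1-P/5,\qquad-\tfrac1{25}\le\theta\le\theta_1,\qquad\theta S\ge-\tfrac25P\beta_1 .
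$$

Hence $|\theta|P\le\max(P/25,\frac25\beta_1)\le P+\beta$. The third expression is at least $\frac35P^2$, and the fourth is at least $(\frac35P)^2$. □

**Lemma 5** *Let $|w|\le1$, $\ell\ge\frac12$, $b:=\lceil\ell\rceil$ and $h:=\ell/b$. Then all $W^0,..,W^b\in\mathbb C^2$ satisfy*

$$
\max_i|W^i|\le C\Big(\max_i\big|W^{i+1}-\mathrm e^{h\bar A}W^i\big|+\big|W_2^0-\nu PW_1^0\big|+\big|W_1^b\big|\Big).
$$

*Proof* The triples $(P,\beta,\theta)$ lie in a fixed compact set on which $P\ge0$ and (12) hold, and we argue on this set. By (12), $1+\nu\theta\ne0$. By (11), the averaged equation is then equivalent to $\ddot W_1=\gamma^2W_1$, and its solutions satisfy $(1+\nu\theta)(W_2-\nu PW_1)=\dot W_1-\Gamma W_1$, where

$$
\gamma^2:=(P+\nu\beta)^2+(1-\nu)(1+\nu\theta)S,\qquad\Gamma:=\nu(P+\beta-\theta P)+\nu^2\theta P .
$$

We claim that

$$
a+\gamma^2+c\,\Gamma\ne0\qquad\text{for all }a,c\ge0\text{ and }|w|\le1. \tag{13}
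$$

For $\nu=0$ the left side is $a+1$. Otherwise $\nu=2/(1+z)$ with $\operatorname{Re}z\ge0$, and multiplying the left side by $(1+z)^2$ gives

$$
\begin{aligned}
(a+1)z^2&+2\big[a+P^2+2P\beta+\theta S+c(P+\beta-\theta P)\big]z\\
&+a+(P+2\beta)^2-(1+2\theta)S+2c(P+\beta+\theta P).
\end{aligned}
$$

By (12) all three coefficients are positive. Both roots therefore have negative real part, which proves (13).

Taking $c=0$ in (13), we can choose $\gamma$ continuously with $\operatorname{Re}\gamma>0$. By compactness, $\operatorname{Re}\gamma$ is bounded below, and the spectral projections of $\bar A$ for $\pm\gamma$ are bounded. Note that $h\in[\frac12,1]$. Summing the defects $W^{i+1}-\mathrm e^{h\bar A}W^i$ forward in the decaying component and backward in the growing one, we obtain a sequence with the same defects that is bounded by $C$ times the largest of them.

After subtracting this sequence, we are left with the samples of an exact solution $W_1=c_1\mathrm e^{-\gamma\xi}+c_2\mathrm e^{-\gamma(\ell-\xi)}$. The two boundary values give a linear system for $c_1,c_2$ with bounded entries and, up to sign, the determinant

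$$
\gamma+\Gamma+(\gamma-\Gamma)\mathrm e^{-2\gamma\ell}.
$$

This is continuous in the parameters and in $\ell\in[\frac12,\infty]$. If it vanished, there would be a nonzero solution with $\dot W_1(0)=\Gamma W_1(0)$ that vanishes at $\ell$, or decays if $\ell=\infty$. Integration by parts would give

$$
\int_0^\ell|\dot W_1|^2+\gamma^2\int_0^\ell|W_1|^2+\Gamma|W_1(0)|^2=0,
$$

contrary to (13). By compactness, the determinant is bounded away from zero. □

**Lemma 6** *There are absolute constants $\epsilon_0$ and $C_0$ such that, for $\epsilon\le\epsilon_0$ and $\sigma\le20\epsilon$, the hypothesis of Lemma 1 holds with $R=1+\epsilon$.*

*Proof* Let $U$ solve (5) with bounded $f$, and put $F:=\|f\|_\infty/\sigma$. On $[\sigma,s]$ we define a right-continuous function $\tilde W$. On the subdomain $\Omega_{2i+1}$ between the two interfaces of a pair, it solves $\mathrm d\tilde W/\mathrm d\xi=A_0\tilde W$ with the end value $W((2i+1)\sigma^+)$. Elsewhere it equals $W$. Let $\Lambda:=\sup|\tilde W|$.

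By (4) and (6), $|v_j|(1+q_j)\le C$ and $\sigma q_j\le1$. The source in $\Omega_{2i+1}$ contributes $O(\|f\|_\infty)$ to $U$ and $U'$ before the second jump, and hence also $O(\|f\|_\infty)$ to $W$ after it. Thus

$$
\tilde W(2i\sigma)=(I+J_n)\tilde W(2i\sigma^-)+O(\sigma F).
$$

The same bounds, applied to the first jump of each pair and to interface $1$, control $U$ on $\Omega_{2i+1}$ and on $\Omega_1$. They give

$$
\|U\|_\infty\le C(\Lambda/\sigma+\|f\|_\infty). \tag{14}
$$

For odd $N$ there is one further jump, with $X_{N-1}=O(\sigma)$. Including it does not affect Lemma 3.

Let $w_0$ be the point of the closed unit disc nearest to $w$, put $\nu_0:=1-w_0$, and form $\bar A$ with $\nu_0$. On an interval $(\xi_0,\xi_1]$ of length at most one, we have in the sense of measures

$$
\mathrm d\tilde W=\bar A\tilde W\,\mathrm d\xi+(\mathrm d\mathcal E)\,\tilde W(\xi^-)+\mathrm d\mathcal F .
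$$

Here $\mathcal F$ has total variation $O(F)$, and $\mathcal E(\xi)$ is the sum of the jump matrices $J$ attached to points of $(\xi_0,\xi]$, minus $\nu_0(\xi-\xi_0)\bar B$. By Lemma 3, $\mathcal E=O(\epsilon)$, and $\tilde W$ has total variation $O(\Lambda+F)$ on the interval. Variation of constants and an integration by parts in the term with $\mathrm d\mathcal E$ yield

$$
\tilde W(\xi_1)=\mathrm e^{(\xi_1-\xi_0)\bar A}\tilde W(\xi_0)+O(\epsilon\Lambda+F). \tag{15}
$$

At the right end, $\tilde W_1(s)=0$. At the left end, $U'(1^-)=\sigma^2t\,U(1)+O(\|f\|_\infty)$, $q_1=0$ and $v_1=p-\sigma^2t$. Hence

$$
\tilde W_2(\sigma)-\nu_0P\tilde W_1(\sigma)=O(\epsilon\Lambda+F).
$$

We apply Lemma 5 with $\ell=s-\sigma\ge\frac12$, and use (15) both for the defects and between the sample points. This gives $\Lambda\le C(\epsilon\Lambda+F)$. For $\epsilon\le1/(2C)$ we conclude that $\Lambda\le2CF$, and (14) gives $\|U\|_\infty\le C_0\sigma^{-2}\|f\|_\infty$. In particular, (5) is uniquely solvable.

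The jump matrices in (5) have determinant one, so they preserve Wronskians, and the Green's function of (5) is symmetric. Schur's test then turns the $L^\infty$ bound into the same bound in $L^2$. □

*Proof of Theorem 1* By Lemmas 2 and 6, Lemma 1 applies to all modes, with $R>1$ and $C_0$ independent of $N$ and $k$. For $K\ge2/\log R$ we have $\rho(T)\le\mathrm e^{-1/K}$, and the sum in (3) is at most $C(R,C_0)\sigma^{-2}\|f\|$. It remains to take $K\geq C(R,C_0)$ as well. □

*Remark 1* The proof used only that $1/N\le\sigma\le\sigma_{\max}$. Theorem 1 thus remains valid when $\eta-\partial_{yy}$ is replaced, in the equation and in the transmission conditions, by any symmetric matrix with spectrum in $[1,\sigma_{\max}^2N^2]$. An example is a discretized diffusion operator on a two-dimensional cross section, with coefficients independent of $x$ and spectrum in this range.

## 7 Lower Bounds for the Sweep Constant

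We return to arbitrary $l_j,q_j\ge0$. Both lower bounds rest on one fact: if DOSM converges quickly, then already the first forward sweep must damp each mode at about the physical rate. This damping is measured by

$$
\Psi(s):=\log(9KN^2)+\sum_{j=1}^N\log\big|1+l_j+l_jq_j+q_j\sigma^2\big|-\sum_{j=1}^{N-1}\log\big|1+l_{j+1}q_j\big| .
$$

**Lemma 7** *If $K$ is a sweep constant, then every mode with $\log(9KN^2)\le s\le N/(3K)$ satisfies*

$$
\frac s{6K}\le\Psi(s)\le6Ks .
$$

*Proof* By (3), the series $U(w)=u+\nu\sum_{m\ge0}w^m(u^{m+1}-u)$ is holomorphic in $|w|<\mathrm e^{1/K}$, with $\|U\|\le5KN^2\|f\|$. It solves (5) there by analytic continuation. Let $f$ be the indicator function of $\Omega_1$. On $\Omega_N$ we can write

$$
U=c(w)\,\frac{\sinh\sigma}\sigma\,\frac{\sinh\sigma(N-x)}\sigma,\qquad|c(w)|\le5\sqrt3\,KN^2<9KN^2 .
$$

Testing the equation on $\Omega_1$ with $\cosh\sigma x$ gives

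$$
\sigma\sinh\sigma\;U(1^-)-\cosh\sigma\;U'(1^-)=\frac{\sinh\sigma}{\sigma}. \tag{16}
$$

If $c(w)=0$, then (5) would carry zero Cauchy data back to $x=1^-$, contrary to (16). Thus $\psi(w):=\log(9KN^2/|c(w)|)$ is positive and harmonic in the disc. By Harnack's inequality, $\psi(0)$ and $\psi(1)$ differ at most by the factor $\coth\frac1{2K}\le3K$.

From $U(1)=u$ we find $c(1)=1/\cosh s$, so that $s\le\psi(1)\le2s$.

For $w=0$ we have $U=u^{1/2}_N$ on $\Omega_N$. The Cauchy data of $u_j^{1/2}$ at $x=j$ have the form $c_j\frac{\sinh\sigma}\sigma(q_j,-1)$. The identity (16), which also holds for $u_1^{1/2}$, and the forward transmission conditions give

$$
c_1=\frac1{\Delta_1},\qquad c_{j+1}=\frac{1+l_{j+1}q_j}{\Delta_{j+1}}\,c_j,\qquad\Delta_j:=(1+l_jq_j)\cosh\sigma+(l_j+q_j\sigma^2)\frac{\sinh\sigma}\sigma,
$$

and $c(0)=c_N$. The ratio $\Delta_j/(1+l_j+l_jq_j+q_j\sigma^2)$ lies in $[1,\cosh\sigma]$. Hence $0\le\psi(0)-\Psi(s)\le s^2/(2N)\le s/(6K)$, and the claim follows. □

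Consecutive values of $s$ differ by at most one. For large $N$, we can therefore select modes of the sizes prescribed below.

**Theorem 2** *Let $N\ge N_0(\eta)$, and let $l_j,q_j\ge0$ be arbitrary numbers independent of the mode. Then every sweep constant of DOSM for* (1) *satisfies $K>N^{1/9}$.*

*Proof* Suppose that $K=N^{1/9}$ is a sweep constant. Summing (4) over $m$ gives

$$
\sum_{m\ge1}[u^m]_j=-q_jv_j\,\mathcal B_j^ru .
$$

The error solves the homogeneous equation in each subdomain, so $|[u^m]_j|\le C\|u^m-u\|$ for $\sigma\le2$.

Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=0$ and $\chi'(0)=1$. For $1/\sigma\le j\le N-1/\sigma$, the function $u=\sigma^{-1}\chi(\sigma(x-j))$ solves (2) with $\|f\|=C\sigma^{1/2}$, and $\mathcal B_j^ru=q_j$. If $q_j>0$, then (3) yields

$$
q_j^2|v_j|=\Big|\frac1{1/q_j+\hat l_j}-\frac1{1/q_j+l_{j+1}}\Big|\le CK\sigma^{-3/2}.
$$

The second fraction does not depend on $\sigma$. For $k=N$ we have $1\le\sigma\le2$ and $\hat l_j\ge\frac12$, so this fraction is at most $CK$. Put $\zeta_j:=l_j+1/q_j\in(0,\infty]$. Since $\hat l_j\le l_j+\sigma^2$, we obtain

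$$
\zeta_j+\sigma^2\ge\frac{\sigma^{3/2}}{C_1K}\qquad\text{for }\sigma\le2,\quad 1/\sigma\le j\le N-1/\sigma .
$$

We choose a mode with $\frac12\le(2C_1K)^2\sigma\le1$. It follows that $\zeta_j\ge\sigma^2\geq cK^{-4}$ for all but $CK^2$ indices $j$.

Now take two modes $s'\in[K,K+1]$ and $s\in[K^{7/2},K^{7/2}+1]$. Only the first sum in $\Psi$ depends on the mode. From $s'$ to $s$, its $j$-th term increases by at most $\min\big(s^2/(N^2\zeta_j),\,2\log(s/s')\big)$. Therefore

$$
\Psi(s)-\Psi(s')\le CK^4s^2/N+CK^2\log K\le CK^2\log K .
$$

Lemma 7 gives $\Psi(s)-\Psi(s')\ge\frac16K^{5/2}-12K^2$, a contradiction for large $N$. □

**Theorem 3** *Let $N\ge N_0(\eta)$. Let the $l_j,q_j$ be real rational functions of $\sigma^2$ of degree at most $d\geq1$, finite and nonnegative at all modes. Suppose that at most $M$ of the triples $(l_j,q_j,l_{j+1})$, $1\le j<N$, are distinct. Then every sweep constant of DOSM for* (1) *satisfies*

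$$
Md\,\log(2K)\ge c\log N
$$

*with an absolute constant $c>0$.*

*Proof* We may assume $K\le N^{1/4}$, so that Lemma 7 covers all modes in $[N^{1/4},N^{1/2}]$. Regard $\Psi$ as a function of the real variable $s$. After collecting equal terms, $\Psi'$ is an odd real rational function of degree at most $D:=CMd$ that vanishes at infinity.

We first use an argument of Newman [9]. For $a>0$, oddness implies

$$
\frac{a+\Psi'(s)}{a-\Psi'(s)}=\prod_i\frac{s+z_i}{s-z_i}
$$

with at most $D$ factors. Where $a\le\Psi'\le2a$, the modulus is at least $3$. On the other hand, for $s>0$,

$$
\Big|\frac{s+z}{s-z}\Big|\le\frac{s+|z|}{|s-|z||},\qquad\int_0^\infty\log\frac{s+|z|}{|s-|z||}\,\frac{\mathrm ds}s\le\frac{\pi^2}2,
$$

and the integrand is nonnegative. So the set $\{s>0:a\le\Psi'\le2a\}$ has measure at most $CD$ with respect to $\mathrm ds/s$. Put $\Theta:=100K^2$. By a dyadic covering, the set

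$$
\Sigma:=\{s>0:\tfrac1{10K}\le\Psi'(s)\le10K\}
$$

has measure at most $CD\log\Theta$.

Next we choose modes $s_0<\dots<s_b$ in $[N^{1/4},N^{1/2}]$ with

$$
\Theta\le s_{i+1}/s_i\le2\Theta,\qquad b\ge\frac{\log N}{4\log(2\Theta)}-2 .
$$

By Lemma 7, the difference quotient of $\Psi$ over each gap lies in $[\frac1{10K},10K]$. We group the gaps into disjoint windows of three consecutive gaps. In all but $3D$ windows, $\Psi'$ has no pole and is monotone. In such a window, the mean value theorem gives a point of $\Sigma$ in the first and in the third gap, so the whole middle gap belongs to $\Sigma$.

Each gap has measure at least $\log\Theta$, so there are at most $CD$ such windows. Hence $b\le CD$, which is the claim. □

The conditions (6) have $d=1$ and $M\le2\log_2N+2$, so for bounded $K$ Theorem 3 is sharp up to a constant factor. If the same nonnegative rational condition is used on all interfaces, as with a discretized PML of the kind considered in [6], then $M$ is bounded, and a bounded sweep constant requires a degree of at least $c\log N$. Logarithmically many coefficients are thus needed in either case, but by Theorem 1 they need not all be present on every interface.

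*Remark 2* We do not claim that the exponent $1/9$ is sharp. Theorems 2 and 3 concern the error bound (3); they do not exclude a small spectral radius combined with large transient errors.
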